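# Sharp Almost-Everywhere and Smoothed Rates of a Viscosity Proximal Method for Split Feasibility with Finite-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split feasibility problem with datum $b$ asks for $x\in C$ with $Bx-b\in Q$. Tian and Huang proved, without a rate, that a viscosity proximal method converges strongly to a selected solution. We determine the rate for typical data $b\in\mathbb R^m$, when the relaxation and proximal parameters are constant and the viscosity weights are $c/(n+n_0)$ with $c$ large enough. For arbitrary closed convex $C$ and $Q$, the error is $O(1/n)$ for almost every consistent datum. For $1/2<s<1$, the consistent data at which it is not $O(n^{-s})$ have Hausdorff dimension at most $m-2+2s$, and examples attain this value. If every datum has a solution of linearly bounded norm and $b$ is a centered isotropic Gaussian vector of size $\sigma\le1$, the mean square error is $O(\min\{1/n,\ m/(\sigma n^2)\})$. Polyhedral examples show that, in the worst case over these problems, this order cannot be improved by another distribution of the same size or by other prescribed parameters with bounded proximal steps. For data in $\ell^2$, no distribution guarantees an exponent better than $1/2$.

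## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $B:H_1\to H_2$ be bounded and linear. We study the split feasibility problem of Censor and Elfving [2] with its output set translated by a datum $b\in H_2$. Its solution set and the convex set of consistent data are
$$S_b=\{x\in C:Bx-b\in Q\},\qquad \Omega=\{b:S_b\ne\emptyset\}=B(C)-Q. \tag{1}$$
Put
$$h_b(x)=\tfrac12\operatorname{dist}(Bx-b,Q)^2,\qquad T_r^bx=\operatorname*{argmin}_{u\in C}\Big\{h_b(u)+\frac{\|u-x\|^2}{2r}\Big\}. \tag{2}$$

Let $f:H_1\to H_1$ be $\rho$-Lipschitzian with $0\le\rho<1$. Let $F:C\to H_1$ be $k$-Lipschitzian and $\eta$-strongly monotone with $0<\eta\le k$. Fix $\mu,\gamma>0$ such that
$$\kappa:=\tau-\gamma\rho>0,\qquad\text{where }\tau=\mu\eta-\mu^2k^2/2,$$
and write $A=\mu F-\gamma f$.

In 2014, Tian and Huang [1] introduced the iteration
$$u_n=T_{r_n}^bx_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+\big((1-\beta_n)I-\alpha_n\mu F\big)u_n+\beta_nx_n. \tag{3}$$
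For $b\in\Omega$ and suitable parameters, they proved strong convergence to the unique $z(b)\in S_b$ with
$$\langle Az(b),x-z(b)\rangle\ge0,\quad\forall x\in S_b. \tag{4}$$
Their result gives no estimate of $\|x_n-z(b)\|$.

Most later quantitative work concerns other quantities. Körnlein [3] and Kohlenbach and Pinto [4] obtained rates of metastability for hybrid steepest descent and viscosity methods. In 2017, Sabach and Shtern [5] proved an $O(1/n)$ bound for the fixed-point residual, and Firmino and Leuştean [6] extended such bounds to resolvent-like families. In 2026, Barros, Guigues, Behling, and Santos [7] bounded the norm error of Halpern iterations under a Hölder error bound. For a linear error bound, their estimate has order $\sqrt{\alpha_n}$.

In this paper, we ask how fast (3) converges for most data. The upper bounds use the parameters
$$\beta_n=\beta\in[0,1),\quad r_n=r>0,\quad \alpha_n=\frac{c}{n+n_0},\qquad c>\frac1\kappa,\quad n_0\ge0,\quad \alpha_1\le1-\beta. \tag{P}$$
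For $\beta>0$, these satisfy the parameter conditions of [1]. When $H_2=\mathbb R^m$, we prove the following.

* Under (P), with no error bound or smoothness assumption, the error is $O(1/n)$ for almost every $b\in\Omega$. We find the largest possible Hausdorff dimension of the exceptional set for each exponent in $(1/2,1)$ (Theorems 10 and 11).
* Under (P), for problems that are regular in the sense of Definition 1, Gaussian data of size $\sigma\le1$ give mean square error $O(\min\{1/n,m/(\sigma n^2)\})$ (Theorem 12).
* A matching lower bound over regular problems holds for every distribution of size $\sigma$ and all prescribed parameters with $\alpha_n+\beta_n\le1$ and bounded $r_n$ (Theorem 13).

Thus random data improve the guaranteed exponent from $1/2$ to $1$, but only after about $m/\sigma$ iterations. Section 4 shows that the improvement can disappear when $H_2=\ell^2$.

Several ideas come from earlier work. Obtaining generic rates or generic nondegeneracy from almost-everywhere differentiability [8] is a known approach [9, 10]. The Gaussian model is that of smoothed analysis [11]. Comparison with a regularization path goes back to Halpern [12], and our multiplier path is a Yosida approximation [13]. Lemma 3 is a version of the usual stability estimate of iterative regularization [14]. The use of many random facets was suggested by Nazarov's convex sets of large Gaussian perimeter [15].

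## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $\mathbb B(b,t)$ for a closed ball. The starting point $x_1$ and the parameters never depend on $b$.

The operator $A$ is $\kappa$-strongly monotone and $\Lambda$-Lipschitzian, where $\Lambda=\mu k+\gamma\rho$. Moreover, $\nabla h_b(x)=B^*(I-P_Q)(Bx-b)$ and
$$u=T_r^bx\iff x-u-r\nabla h_b(u)\in N_C(u). \tag{5}$$

All our examples belong to the *anchored case*, in which $F=I$, $\mu=\gamma=1$, and $f\equiv a$. Here $\kappa=1/2$, $z(b)=P_{S_b}a$, and
$$x_{n+1}=\alpha_na+(1-\alpha_n-\beta_n)u_n+\beta_nx_n. \tag{6}$$

**Definition 1.** The problem is *$M$-regular* if for every $b\in H_2$ there is $w\in S_b$ with
$$\|w-x_1\|+\|Aw\|\le M(1+\|b\|).$$

Since $A$ is Lipschitzian, this holds for some $M$ exactly when $\operatorname{dist}(0,S_b)$ is bounded by a multiple of $1+\|b\|$.

**Lemma 2** (see [1, Proposition 7] and its proof). *If $0\le\beta<1$ and $0\le\alpha\le1-\beta$, then $(1-\beta)I-\alpha\mu F$ is $(1-\beta-\alpha\tau)$-Lipschitzian on $C$.*

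**Lemma 3.** *For all $x,x',b,b'$,*
$$\|T_r^bx-T_r^{b'}x'\|^2\le\|x-x'\|^2+\tfrac r2\|b-b'\|^2. \tag{7}$$
*In the anchored case with $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j\le1$, the map $b\mapsto x_n(b)$ is $\sqrt{\Gamma_n}$-Lipschitzian, where $\Gamma_n=1+\sum_{j<n}(1-\beta_j)r_j$.*

*Proof.* Let $\Delta$ denote the difference between the two evaluations, and put $w=(I-P_Q)(Bu-b)$. By (5) and the firm nonexpansiveness of $I-P_Q$,
$$\langle\Delta x-\Delta u,\Delta u\rangle\ge r\langle\Delta w,B\Delta u\rangle\ge r\|\Delta w\|^2+r\langle\Delta w,\Delta b\rangle\ge-\tfrac r4\|\Delta b\|^2.$$
This gives (7). By (6) and convexity of the square,
$$\|\Delta x_{j+1}\|^2\le(1-\beta_j)\|\Delta u_j\|^2+\beta_j\|\Delta x_j\|^2\le\|\Delta x_j\|^2+\tfrac12(1-\beta_j)r_j\|\Delta b\|^2.$$
Now sum over $j$. □

The next lemma is a form of Chung's lemma [16].

**Lemma 4.** *Assume (P) and $0<s\le1$. If $e_n\ge0$, $e_1\le W$, and*
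$$e_{n+1}\le(1-\kappa\alpha_n)e_n+\kappa\alpha_nWn^{-s},$$
*then $e_n\le Ln^{-s}$, where $L=(1+n_0)\kappa cW/(\kappa c-1)$.*

*Proof.* Note that $\kappa\le\tau\le1/2$. Put $N=n+n_0$, so that $n^{-s}\le(1+n_0)N^{-s}$. The bound $e_n\le LN^{-s}$ holds for $n=1$. If it holds for $n$, then $e_{n+1}\le LN^{-s}(1-1/N)\le L(N+1)^{-s}$. □

**Lemma 5** (see [17] for (i) and [18] for (ii) and (iii)). *Let $y:U\to\mathbb R^m$ be monotone on an open set $U\subset\mathbb R^m$.*

(i) *The map $y$ has locally bounded variation, so $|\nabla y|$ is a Radon measure on $U$.*

(ii) *If $\mathbb B(b,t)\subset U$ and $\bar y$ is the mean of $y$ on this ball, then the mean of $\|y-\bar y\|$ on the ball is at most $K_mt^{1-m}|\nabla y|(\mathbb B(b,t))$, where $K_m$ depends only on $m$.*

(iii) *For $0<d\le m$, we have $|\nabla y|(\mathbb B(b,t))=O(t^d)$ as $t\downarrow0$, for all $b\in U$ outside a set of zero $d$-dimensional Hausdorff measure.*

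**Lemma 6** (see [19, Example 4.6 and Chapter 7]). *Let $U\subset\mathbb R$ be the intersection of a decreasing sequence of finite unions of closed intervals. Suppose that each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$, separated by gaps of length at least $\delta_j$, where $\delta_j$ strictly decreases. Then*
$$\dim_HU\ge\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\delta_j)}.$$
*Moreover, $\dim_H(U\times\mathbb R^{m-1})\ge\dim_HU+m-1$.*

**Lemma 7.** *Let $\lambda>0$, and suppose that $\psi(\xi)=\max\{g^+-\lambda\xi,\ g^-+\lambda\xi\}\ge1$ for all $\xi\in\mathbb R$. The minimizer of $\xi^2+\psi(\xi)^2$ is at least $\lambda$ if $g^+-g^-\ge2\lambda^2$, and at most $-\lambda$ if $g^--g^+\ge2\lambda^2$.*

*Proof.* In the first case, the first branch of $\psi$ is active for $\xi<\lambda$. There the derivative is $2\xi-2\lambda\psi(\xi)<0$. The second case is symmetric. □

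## 3. Main Results

Call $(b,z,y)$ a *Kuhn–Tucker triple* if
$$z\in S_b,\qquad B^*y-Az\in N_C(z),\qquad -y\in N_Q(Bz-b).$$
For such a triple and any $w\in S_{b'}$, the two normal cone inequalities give
$$\langle y,b'-b\rangle\le\langle y,B(w-z)\rangle\le\langle Az,w-z\rangle. \tag{8}$$
Taking $b'=b$ shows that $z=z(b)$. Adding (8) for two triples gives
$$\kappa\|z-z'\|^2\le\langle y-y',b-b'\rangle. \tag{9}$$

For $\varepsilon>0$, define $z_\varepsilon=z_\varepsilon(b)$ and $y_\varepsilon=y_\varepsilon(b)$ by
$$-Az_\varepsilon-\varepsilon^{-1}\nabla h_b(z_\varepsilon)\in N_C(z_\varepsilon),\qquad y_\varepsilon=-\varepsilon^{-1}(I-P_Q)(Bz_\varepsilon-b). \tag{10}$$
The inclusion has a unique solution, because $A+\varepsilon^{-1}\nabla h_b$ is Lipschitzian and strongly monotone. Since $Bz_\varepsilon-b+\varepsilon y_\varepsilon=P_Q(Bz_\varepsilon-b)$,
$$(b-\varepsilon y_\varepsilon,\ z_\varepsilon,\ y_\varepsilon)\ \text{ is a Kuhn–Tucker triple.} \tag{11}$$
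By (9) and (11), $y_\varepsilon(\cdot)$ is monotone and $\varepsilon^{-1}$-Lipschitzian, and $z_\varepsilon(\cdot)$ is continuous. Put
$$K(b)=\sup_{\varepsilon>0}\big(\|z_\varepsilon-x_1\|+\|Az_\varepsilon\|\big).$$

**Proposition 8.** *Let $b\in\Omega$.*

(i) *$K(b)$ is finite, and $\|y_\varepsilon\|$ is nonincreasing in $\varepsilon$.*

(ii) *If $H_2=\mathbb R^m$ and $b\in\operatorname{int}\Omega$, then $\{y_\varepsilon\}$ is bounded. For any $H_2$, if the problem is $M$-regular, then $\|y_\varepsilon\|$ and $K(b)$ are at most $M_1(1+\|b\|)$, where $M_1$ depends only on $M,\kappa,\Lambda$.*

(iii) *If $\{y_\varepsilon\}$ is bounded, then $(z_\varepsilon,y_\varepsilon)\to(z(b),y_0(b))$ as $\varepsilon\downarrow0$, where $(b,z(b),y_0(b))$ is a Kuhn–Tucker triple. Put $\varphi_b(\varepsilon)=\|y_0\|^2-\|y_\varepsilon\|^2$. For every sequence $\varepsilon_j\downarrow0$,*
$$\sum_{j\ge n}\|z_{\varepsilon_{j+1}}-z_{\varepsilon_j}\|\le\sqrt{\frac{\varepsilon_n\varphi_b(\varepsilon_n)}{2\kappa}}. \tag{12}$$

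*Proof.* For $0<\varepsilon'<\varepsilon$, (9) and (11) give $\kappa\|z_\varepsilon-z_{\varepsilon'}\|^2\le\langle y_{\varepsilon'}-y_\varepsilon,\varepsilon y_\varepsilon-\varepsilon'y_{\varepsilon'}\rangle$. Equivalently,
$$2\kappa\|z_\varepsilon-z_{\varepsilon'}\|^2+(\varepsilon+\varepsilon')\|y_\varepsilon-y_{\varepsilon'}\|^2\le(\varepsilon-\varepsilon')\big(\|y_{\varepsilon'}\|^2-\|y_\varepsilon\|^2\big). \tag{13}$$
So $\|y_\varepsilon\|$ is nonincreasing. For $w\in S_{b'}$, we obtain from (8), (11), and strong monotonicity that
$$\langle y_\varepsilon,b'-b\rangle\le\|Aw\|\,\|w-z_\varepsilon\|-\kappa\|w-z_\varepsilon\|^2\le\frac{\|Aw\|^2}{4\kappa}. \tag{14}$$
With $b'=b$, this gives $\|w-z_\varepsilon\|\le\|Aw\|/\kappa$, and both assertions about $K(b)$ follow.

If $b\in\operatorname{int}\Omega\subset\mathbb R^m$, apply (14) with $b'-b$ equal to small positive and negative multiples of each coordinate vector. This bounds $y_\varepsilon$. In the regular case with $y_\varepsilon\ne0$, take $b'=b+(1+\|b\|)y_\varepsilon/\|y_\varepsilon\|$. Then (14) yields $\|y_\varepsilon\|\le M^2(1+\|b\|)/\kappa$.

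Finally, if $\{y_\varepsilon\}$ is bounded, then $\|y_\varepsilon\|$ converges as $\varepsilon\downarrow0$. By (13), both paths are Cauchy. Normal cones have closed graphs, so the limit of (11) is a Kuhn–Tucker triple. Inequality (12) follows from (13) by the Cauchy–Schwarz inequality and telescoping. □

The next proposition transfers this estimate to the iterates. By the *constants of the method* we mean $k,\eta,\rho,\mu,\gamma,\beta,r,c,n_0$.

**Proposition 9.** *Assume (P). Let $b\in\Omega$ be such that $\{y_\varepsilon(b)\}$ is bounded, and put*
$$\varepsilon_n=\frac{\alpha_n}{(1-\beta)r},\qquad g_n(b)=\frac{K(b)}n+\sqrt{\frac{\varphi_b(\varepsilon_n)}n}.$$
*There are numbers $e_n(b)\ge\|x_n-z(b)\|$, Borel in $b$, such that*
$$e_1\le K_1g_1,\qquad e_{n+1}\le(1-\kappa\alpha_n)e_n+\kappa\alpha_nK_1g_n, \tag{15}$$
*where $K_1$ depends only on the constants of the method.*

*Proof.* Write (3) as $x_{n+1}=W_nx_n$. By Lemmas 2 and 3, $W_n$ is $(1-\kappa\alpha_n)$-Lipschitzian. Put $q_n=z_{\varepsilon_n}-r\varepsilon_nAz_{\varepsilon_n}$. By (5) and (10), $T_r^bq_n=z_{\varepsilon_n}$. Substitution gives
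$$W_nq_n-q_n=\alpha_n\gamma\big(f(q_n)-f(z_{\varepsilon_n})\big),$$
and the norm of this vector is at most $\alpha_n\gamma\rho r\varepsilon_nK(b)$.

Since $r\varepsilon_n\le1$, (12) implies
$$l_n:=\sum_{j\ge n}\|q_{j+1}-q_j\|\le(1+\Lambda)\sqrt{\frac{\varepsilon_n\varphi_b(\varepsilon_n)}{2\kappa}}+r\varepsilon_nK(b).$$
Set $e_n=\|x_n-q_n\|+l_n$. This is Borel in $b$, since $x_n$ and $q_j$ are continuous in $b$. Because $q_j\to z(b)$, we have $e_n\ge\|x_n-z(b)\|$. Furthermore, $e_1\le K(b)+l_1$ and
$$e_{n+1}\le\|x_{n+1}-q_n\|+l_n\le(1-\kappa\alpha_n)e_n+\kappa\alpha_nl_n+\alpha_n\gamma\rho r\varepsilon_nK(b).$$
Since $\varepsilon_n\le c/((1-\beta)rn)$, (15) follows. □

For $s>0$, define the exceptional set
$$\Sigma_s=\Big\{b\in\Omega:\limsup_{n\to\infty}n^s\|x_n(b)-z(b)\|=\infty\Big\}.$$

**Theorem 10.** *Let $H_2=\mathbb R^m$ and assume (P). For $1/2<s\le1$, the set $\Sigma_s$ has zero $(m-2+2s)$-dimensional Hausdorff measure. In particular,*
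$$\|x_n(b)-z(b)\|=O(1/n)\quad\text{for Lebesgue almost every }b\in\Omega.$$

*Proof.* Put $\nu=2s-1\in(0,1]$. Since $\Omega$ is convex, $\Omega\setminus\operatorname{int}\Omega$ has dimension at most $m-1$ and may be discarded. By Proposition 8 and (9), $y_0$ is a monotone map on $\operatorname{int}\Omega$. By Lemma 5(iii), it suffices to treat points $b\in\operatorname{int}\Omega$ at which
$$|\nabla y_0|(\mathbb B(b,t))=O(t^{m-1+\nu}). \tag{16}$$

Let $t$ be small, and let $\bar y$ be the mean of $y_0$ on $\mathbb B(b,4t)$. Consider a Kuhn–Tucker triple $(b',z',y')$ with $\|b'-b\|\le t$ and $y'\ne\bar y$. Let $v=(y'-\bar y)/\|y'-\bar y\|$. For $p\in\mathbb B(b'+2tv,t)$, (9) gives
$$3t\|y_0(p)-\bar y\|\ge\langle y_0(p)-\bar y,p-b'\rangle\ge\langle y'-\bar y,p-b'\rangle\ge t\|y'-\bar y\|.$$
This ball lies in $\mathbb B(b,4t)$ and has $4^{-m}$ times its volume. Hence Lemma 5(ii) and (16) give $\|y'-\bar y\|=O(t^\nu)$, uniformly over these triples.

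Take $t=\varepsilon(1+\|y_0(b)\|)$, and apply this estimate to $(b,z(b),y_0(b))$ and to (11). We obtain $\|y_0-y_\varepsilon\|=O(\varepsilon^\nu)$, so
$$\varphi_b(\varepsilon)\le2\|y_0\|\,\|y_0-y_\varepsilon\|=O(\varepsilon^\nu).$$
Thus $g_n(b)=O(n^{-s})$. Proposition 9 and Lemma 4 show that $b\notin\Sigma_s$. □

**Theorem 11.** *Let $m\ge1$ and $1/2<s<1$, and fix parameters satisfying (P) with $\kappa=1/2$. There is an anchored problem with $H_1\cong\ell^2$ and $\Omega=H_2=\mathbb R^m$ for which $\dim_H\Sigma_s=m-2+2s$.*

*Proof.* First let $m=1$. Put $\nu=2s-1$ and, for $j\ge1$,
$$n_j=2^{j!},\quad N_j=\lceil4^{-j}n_j^\nu\rceil,\quad\theta_j=\frac{2^{-j}}{N_j},\quad d_j=\frac{\alpha_{2n_j}}{1+r},\quad\lambda_j=\frac{\sqrt{\theta_jd_j}}2.$$
Since $d_j$ has order $1/n_j$ and $\nu<s<1$,
$$\lambda_jn_j^s\to\infty,\qquad N_jn_j^{-s}\to0,\qquad N_jd_j\to0. \tag{17}$$

For $0\le i\le N_j$, let
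$$\ell_{j,i}(p)=\theta_j\sum_{l=1}^i(p-l/N_j),\qquad p\in\mathbb R.$$
For $i<N_j$, the largest of these functions on $[i/N_j,(i+1)/N_j]$ is $\ell_{j,i}$. Let $G_j^+$ and $G_j^-$ be their maxima over even and odd $i$, respectively. For $\xi\in\ell^2$, define
$$G(p,\xi)=\sum_{j\ge1}\max\{G_j^+(p)-\lambda_j\xi_j,\ G_j^-(p)+\lambda_j\xi_j\}. \tag{18}$$
The slopes of $\ell_{j,i}$ lie in $[0,2^{-j}]$, and we have $|\ell_{j,i}(p)|\le2^{-j}(1+|p|)$ and $\lambda_j^2\le2^{-j}$. So $G$ is finite, convex, Lipschitzian, and nondecreasing in $p$. Each maximum in (18) is at least the mean of its two entries, whence $G(p,\xi)\ge-2$ for $p\in[0,1]$.

In $H_1=\mathbb R\times\ell^2\times\mathbb R$, take
$$C=\{(p,\xi,t):t\ge G(p,\xi)\},\quad B(p,\xi,t)=p,\quad Q=\{0\},\quad x_1=a=(-1,0,-3).$$
Let $U_j$ be the union of the intervals
$$[\,i/N_j+d_j/2,\ i/N_j+d_j\,],\qquad i\text{ even},\quad2\le i<N_j,$$
and let $U=\bigcap_{j\ge j_0}U_j$ with $j_0$ large.

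Each interval of $U_{j-1}$ contains at least $m_j=\lfloor d_{j-1}N_j/8\rfloor$ intervals of $U_j$, with gaps of length at least $1/N_j$. We have $\log m_{j-1}\sim\nu\log n_{j-1}$ and $-\log(m_j/N_j)\sim\log n_{j-1}$. Lemma 6 therefore gives $\dim_HU\ge\nu$.

Next, we show that $U\subset\Sigma_s$. Fix $b\in U$ and a large $j$, and let $i$ index the interval of $U_j$ containing $b$. Then
$$G_j^+(b)-G_j^-(b)=\theta_j\min\Big\{b-\frac i{N_j},\frac{i+1}{N_j}-b\Big\}\ge\frac{\theta_jd_j}2=2\lambda_j^2.$$
The middle component $\xi(b)$ of $z(b)$ minimizes $\|\xi\|^2+(G(b,\xi)+3)^2$. Lemma 7, applied with the other coordinates fixed, gives
$$\xi_j(b)\ge\lambda_j. \tag{19}$$

Write $x_n=(p_n,\xi_n,t_n)$ and $u_n=(p_n',\xi_n',t_n')$. Decreasing the first coordinate keeps $u_n$ in $C$, so (5) gives $(1+r)(p_n'-b)\le p_n-b$. Starting from $p_1=-1$, induction in (6) shows that $p_n'\le b$ and $p_{n+1}-b\le-\alpha_n$. Since $\alpha_n$ decreases,
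$$p_n'\le b-\frac{\alpha_n}{1+r}\le b-d_j\le\frac i{N_j}\qquad(n\le2n_j). \tag{20}$$

Suppose that $\|x_n-z(b)\|=O(n^{-s})$. The same bound holds for $u_n$, since $T_r^b$ is nonexpansive and fixes $z(b)$. By (17), (19), and (20), for large $j$ and $n_j\le n\le2n_j$,
$$p_n'\in[(i-1)/N_j,\ i/N_j],\qquad \xi_{n,j}'>0.$$
As $i-1$ is odd, only the second entry of the $j$th maximum in (18) is active at $u_n$. A small decrease of $\xi'_{n,j}$ therefore keeps $u_n$ in $C$, and (5) gives $\xi_{n,j}'\le\xi_{n,j}$. By (6), $\xi_{n+1,j}\le(1-\alpha_n)\xi_{n,j}$. Hence
$$\frac{\xi_{2n_j,j}}{\xi_{n_j,j}}\le\prod_{n=n_j}^{2n_j-1}(1-\alpha_n)\longrightarrow2^{-c}<1.$$
But (17) and (19) show that the numerator and the denominator both equal $(1+o(1))\xi_j(b)$. This contradiction proves that $b\in\Sigma_s$.

For general $m$, take $B(p,\xi,t)=(p,0,\dots,0)$ and $Q=\{0\}\times\mathbb R^{m-1}$. Then $\Sigma_s\supset U\times\mathbb R^{m-1}$. Lemma 6 and Theorem 10 give the stated dimension. □

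The constant in Theorem 10 depends on $b$. The next two theorems give bounds that are uniform over all regular problems.

**Theorem 12.** *Assume (P), and let the problem be $M$-regular. There is $K_2$, depending only on $M$ and the constants of the method, with the following properties.*

(i) *For any $H_2$ and all $b$ and $n$, $\|x_n(b)-z(b)\|\le K_2(1+\|b\|)/\sqrt n$.*

(ii) *If $H_2=\mathbb R^m$, $0<\sigma\le1$, and $b$ is centered Gaussian with covariance $(\sigma^2/m)I$, then*
$$\mathbb E\|x_n(b)-z(b)\|^2\le K_2\min\Big\{\frac1n,\ \frac m{\sigma n^2}\Big\},\qquad n\ge1. \tag{21}$$

*Proof.* Proposition 8 gives $g_n(b)\le2M_1(1+\|b\|)/\sqrt n$. Proposition 9 and Lemma 4 now imply (i), and hence the first bound in (21).

For the second bound, we estimate $\mathbb E\varphi_b(\varepsilon)$. First, we show that
$$y_{\varepsilon+t}\big(b+ty_\varepsilon(b)\big)=y_\varepsilon(b),\qquad t>-\varepsilon. \tag{22}$$
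Denote the left side by $y'$ and the right side by $y$. Their triples (11) have first components $b+ty-(\varepsilon+t)y'$ and $b-\varepsilon y$. Thus (9) gives $0\le-(\varepsilon+t)\|y'-y\|^2$, proving (22).

By (13), $\|y_\varepsilon-y_{\varepsilon'}\|\le|\varepsilon-\varepsilon'|\,\|y_\varepsilon+y_{\varepsilon'}\|/(\varepsilon+\varepsilon')$. Hence $(b,\varepsilon)\mapsto y_\varepsilon(b)$ is locally Lipschitzian for $\varepsilon>0$, and it is differentiable almost everywhere. Differentiating (22) at $t=0$ yields
$$\partial_\varepsilon y_\varepsilon+(\nabla_by_\varepsilon)y_\varepsilon=0.$$
This is the inviscid Burgers equation, familiar in the gradient case from the Hopf–Lax formula.

By monotonicity, the symmetric part of $\nabla_by_\varepsilon$ is positive semidefinite, so its largest eigenvalue is at most its trace. Therefore, almost everywhere,
$$-\partial_\varepsilon\|y_\varepsilon\|^2=2\langle(\nabla_by_\varepsilon)y_\varepsilon,y_\varepsilon\rangle\le4M_1^2(1+\|b\|^2)\operatorname{div}y_\varepsilon. \tag{23}$$
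Put $X=m\sigma^{-2}(1+\|b\|^2)$. Since $X\ge1$, we have $|X-2|\le X$. Also, $\mathbb E\|b\|^l\le3\sigma$ for $l=1,2,3,4$. Gaussian integration by parts gives
$$\begin{aligned}\mathbb E\big[(1+\|b\|^2)\operatorname{div}y_\varepsilon\big]&=\mathbb E\big[(X-2)\langle y_\varepsilon,b\rangle\big]\\&\le\frac{M_1m}{\sigma^2}\,\mathbb E\big[\|b\|(1+\|b\|)(1+\|b\|^2)\big]\le\frac{12M_1m}\sigma.\end{aligned}$$
Integrating (23) from $0$ to $\varepsilon$ and using Tonelli's theorem, we obtain
$$\mathbb E\varphi_b(\varepsilon)\le48M_1^3\,\frac{m\varepsilon}\sigma. \tag{24}$$

It follows that $(\mathbb Eg_n^2)^{1/2}\le K_3\sqrt{m/\sigma}/n$, where $K_3$ depends only on $M$ and the constants of the method. By Minkowski's inequality, (15) also holds for the $L^2$ norms of $e_n$ and $g_n$. Lemma 4 with $s=1$ completes the proof. □

We now prove the matching lower bound. It does not assume (P), and the distribution need not be Gaussian.

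**Theorem 13.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\sigma\le1$, and let $\pi$ be a Borel probability measure on $\mathbb R^m$ with $\int\|b\|\,d\pi\le\sigma$. Fix $n$ and parameters $r_j>0$ and $\alpha_j,\beta_j\ge0$ with $\alpha_j+\beta_j\le1$. Let $\Gamma=\Gamma_n$ be as in Lemma 3.*

*Then there is an anchored $53$-regular problem in $H_1=\mathbb R^{m+2}$, with $C$ a polyhedron, $Q$ a point, $B$ a coordinate projection, and $x_1=0$, such that*
$$\pi\Big\{b:\|x_n(b)-z(b)\|\ge\frac1{48\sqrt\Gamma}\Big\}\ge c_0\min\Big\{1,\frac m{\sigma\Gamma}\Big\}. \tag{25}$$
*Consequently,*
$$\int\|x_n(b)-z(b)\|^2\,d\pi\ge\frac{c_0}{48^2}\min\Big\{\frac1\Gamma,\ \frac m{\sigma\Gamma^2}\Big\}. \tag{26}$$

*Proof.* Put
$$\lambda=\frac1{24\sqrt\Gamma},\quad\delta=4\lambda^2,\quad R=\max\{\sigma,6\delta\},\quad d=\min\Big\{m,\Big\lfloor\frac R{6\delta}\Big\rfloor\Big\}.$$
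Then $R\le1$, $d\ge1$, and
$$6\delta\le\frac Rd,\qquad\frac{d\delta}R\ge\frac1{144}\min\Big\{1,\frac m{\sigma\Gamma}\Big\}. \tag{27}$$
Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^m$, and write $\bar p$ for the projection of $p$ onto it. All balls and volumes in this proof are $d$-dimensional. Let $R'=R(1+1/d)$.

First, we construct a random problem. Let $Z^+$ and $Z^-$ be independent Poisson point processes in $\mathbb B(0,5R)$, each with intensity $1/\operatorname{vol}\mathbb B(0,R)$. Independently, let $v$ be uniform in $\mathbb B(0,R')$. When both sets are nonempty, define
$$G^\pm(p)=\max_{\omega\in Z^\pm}\frac{2\langle\omega,\bar p\rangle-\|\omega\|^2}{2R}=\frac{\|\bar p\|^2-\operatorname{dist}(\bar p,Z^\pm)^2}{2R}, \tag{28}$$
$$C=\{(p,\xi,t)\in\mathbb R^m\times\mathbb R\times\mathbb R:\ t\ge G^+(p)-\lambda\xi,\ \ t\ge G^-(p)+\lambda\xi\}.$$
Take $B(p,\xi,t)=p$, $Q=\{v\}$, and $a=(0,0,-3)$.

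For $p=b+v$, the point $w=(p,0,\max\{G^+(p),G^-(p)\})$ belongs to $S_b$. Since $|G^\pm(p)|\le5\|p\|+13$ and $\|v\|\le2$, we have $\|w\|\le6\|b\|+25$. Thus the problem is $53$-regular.

For fixed $Z^\pm$, the iterate and the selected solution depend on $b$ and $v$ only through $p$. Denote them by $\hat x(p)$ and $\hat z(p)$. Call $p$ *bad* if $\|\hat x(p)-\hat z(p)\|\ge\lambda/2$. If $Z^+$ or $Z^-$ is empty, no point is called bad.

Call $p$ *critical* if $\mathbb B(\bar p,R')$ contains exactly one point $\omega^+$ of $Z^+$ and exactly one point $\omega^-$ of $Z^-$, and
$$\begin{gathered}R/2\le\|\omega^\pm-\bar p\|\le R,\qquad\langle\omega^+-\bar p,\omega^--\bar p\rangle\le0,\\ \delta\le\|\omega^--\bar p\|-\|\omega^+-\bar p\|\le2\delta.\end{gathered} \tag{29}$$

Next, we show that critical points produce bad points. For critical $p$, let $p^*$ be its reflection in the hyperplane bisecting $\omega^+$ and $\omega^-$. By (29), $\|\omega^+-\omega^-\|\ge R/\sqrt2$, and so
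$$\|p^*-p\|=\frac{\|\omega^--\bar p\|^2-\|\omega^+-\bar p\|^2}{\|\omega^+-\omega^-\|}\le4\sqrt2\,\delta\le6\delta\le R'-R. \tag{30}$$
Hence $\omega^+$ and $\omega^-$ are the only points of the two processes within distance $R$ of $\overline{p^*}$. In particular, $p^*$ determines this pair. The map $p\mapsto p^*$ is therefore injective, and it is an isometry on each of finitely many Borel pieces. It changes only the first $d$ coordinates.

The reflection exchanges the distances to $\omega^+$ and $\omega^-$. By (28) and (29),
$$G^+(p)-G^-(p)=G^-(p^*)-G^+(p^*)\ge\delta/2=2\lambda^2,$$
and all four values $G^\pm(p),G^\pm(p^*)$ are at least $-1/2$. Apply Lemma 7 with $g^\pm=G^\pm+3$. The $\xi$-coordinate of $\hat z(p)$ is at least $\lambda$, and that of $\hat z(p^*)$ is at most $-\lambda$. On the other hand, Lemma 3 and (30) give
$$\|\hat x(p)-\hat x(p^*)\|\le6\delta\sqrt\Gamma=\lambda.$$
So at least one of $p$ and $p^*$ is bad. Consequently, for every $b$ and every realization of $Z^\pm$,
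$$\operatorname{vol}\{v\in\mathbb B(0,R):b+v\text{ critical}\}\le2\operatorname{vol}\{v\in\mathbb B(0,R'):b+v\text{ bad}\}. \tag{31}$$

Finally, we estimate the probability of being critical. Let $\|b\|\le2\sigma$, $\|v\|\le R$, and $p=b+v$. Then $\mathbb B(\bar p,R')\subset\mathbb B(0,5R)$. The expected number of points of each process in $\mathbb B(\bar p,R')$ is $(1+1/d)^d\le e$.

Write $\|\omega^\pm-\bar p\|=Rt_\pm$, and restrict attention to the region
$$1-\frac1{2d}\le t_+\le1-\frac1{3d},\qquad\frac\delta R\le t_--t_+\le\frac{2\delta}R.$$
By (27), this region satisfies the distance conditions in (29). Its area is $\delta/(6dR)$. On it, each radial intensity $d\,t_\pm^{d-1}$ is at least $d/2$, by Bernoulli's inequality. The angle condition holds for at least half of all pairs of directions. Hence
$$\mathbb P(p\text{ critical})\ge e^{-2e}\cdot\frac12\cdot\frac{d^2}4\cdot\frac\delta{6dR}=\frac{e^{-2e}}{48}\,\frac{d\delta}R.$$

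Since $\operatorname{vol}\mathbb B(0,R')\le e\operatorname{vol}\mathbb B(0,R)$, (31) shows that, for each $b$ with $\|b\|\le2\sigma$,
$$\mathbb P_{Z^\pm,v}(b+v\text{ bad})\ge\frac{e^{-2e-1}}{96}\,\frac{d\delta}R.$$
These data have $\pi$-measure at least $1/2$, by Markov's inequality. By Fubini's theorem and (27), some realization of $(Z^+,Z^-,v)$ satisfies (25). Both sets are nonempty in this realization, since it has bad points. Inequality (26) follows from (25). □

*Remark 14.* If $r_j\le r$, then $\Gamma_n\le\max\{1,r\}n$. Thus, for fixed $M\ge53$ and fixed constants of the method, (21) and (26) have the same order in $n$, $m$, and $\sigma$ simultaneously. The problem in Theorem 13 depends on $n$. The theorem concerns iteration (3) with prescribed parameters and is not a lower bound for all algorithms.

The exponent $1$ in Theorem 10 is also optimal. From (3) and $\|u_n-z(b)\|\le\|x_n-z(b)\|$,
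$$\alpha_n\|\gamma f(x_n)-\mu Fu_n\|\le\|x_{n+1}-z(b)\|+\|x_n-z(b)\|.$$
So under (P) the error can be $o(1/n)$ only if $Az(b)=0$.

## 4. Application

The convergence theorem of [1] allows an infinite-dimensional output space. Theorem 12(i) still gives the rate $O(n^{-1/2})$ there, for regular problems under (P). We apply Theorem 13 to show that no distribution of the data guarantees a better rate.

**Theorem 15.** *Let $\pi$ be a Borel probability measure on $H_2=\ell^2$, and let $0<\vartheta_n\to0$. Fix parameters with $\alpha_n,\beta_n\ge0$, $\alpha_n+\beta_n\le1$, and $0<r_n\le r$. There is an anchored $106$-regular problem such that*
$$\limsup_{n\to\infty}\frac{\sqrt n\,\|x_n(b)-z(b)\|}{\vartheta_n}=\infty\quad\text{for }\pi\text{-almost every }b. \tag{32}$$

*Proof.* Choose increasing indices $n_j$ with $\vartheta_{n_j}\le4^{-j}$. Apply Theorem 13 with $m=1$, $n=n_j$, $\sigma=1$, and the point mass at $0$. We obtain a $53$-regular problem in $\mathbb R^3$ whose error at step $n_j$ and datum $0$ is at least $2c_1/\sqrt{n_j}$, where $c_1>0$ depends only on $r$. By construction, its output set is $\{v_j\}$ with $|v_j|\le2$, and its anchor is $(0,0,-3)$.

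The iterate is continuous in the datum by Lemma 3. So is the selected solution, by (9) and Proposition 8. Hence the error is at least $c_1/\sqrt{n_j}$ for all data in some interval $[-\delta_j,\delta_j]$ with $\delta_j>0$.

Multiply the two sets and the anchor of this problem by $2^{-j}$. When the datum is multiplied by $2^{-j}$ as well, so are the iterates and the selected solution. The coordinates of every $b\in\ell^2$ tend to zero, so there are increasing indices $i_j$ with
$$\pi\{b:|b_{i_j}|>2^{-j}\delta_j\}\le2^{-j}. \tag{33}$$

Let $H_1$ be the orthogonal sum of these copies of $\mathbb R^3$, with the product constraint set, the combined anchor, and $x_1=0$. Let $B$ send the first coordinate of block $j$ to coordinate $i_j$ of $\ell^2$, and put
$$Q=\{q\in\ell^2:q_{i_j}=2^{-j}v_j\text{ for all }j\}.$$
For each $b$, block $j$ has a feasible point $w_j$ with $\|w_j\|+\|Aw_j\|\le53(2^{-j}+|b_{i_j}|)$. Thus $w=(w_j)$ belongs to $S_b$, and each of $\|w\|$ and $\|Aw\|$ is at most $53(1+\|b\|)$. The problem is therefore $106$-regular.

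The proximal maps and the projection onto $S_b$ act block by block. By (33) and the Borel–Cantelli lemma, for $\pi$-almost every $b$ and all large $j$,
$$\|x_{n_j}(b)-z(b)\|\ge\frac{c_12^{-j}}{\sqrt{n_j}}\ge\frac{c_12^j\vartheta_{n_j}}{\sqrt{n_j}}.$$
This proves (32). □
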